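# A Short Proof of the Identifiability of Proxy Variables of Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables can remove the bias caused by unmeasured confounders, provided that one knows which variables are valid proxies. For linear models with multiple treatments, Xie et al. (2024) showed that valid proxies can be identified from covariance ranks or, for non-Gaussian noise, from independence constraints. Their proofs rest on the trek separation theorem and its non-Gaussian counterpart. We prove both identifiability theorems without either result. Because each confounder is a parent of every observed variable, its total effects can be chosen freely. We choose them so that each confounder changes just one entry of the matrix under test, and then read off a leading coefficient. The argument also brings out a back-door condition that is needed when the selected proxies are used for estimation.

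## 1. Introduction

Unmeasured confounding is a central obstacle to estimating causal effects from observational data. Proximal causal learning addresses it with two sets of proxies, the Negative Control Exposure (NCE) and the Negative Control Outcome (NCO) (Kuroki & Pearl, 2014; Miao et al., 2018). Their validity is a statement conditional on the confounders, so ordinary conditional independence tests cannot check it.

Kummerfeld et al. (2022) validated a special class of proxies of one confounder by tetrad constraints. Xie et al. (2024) treated multiple confounders and multiple treatments. Their main result (Theorem 1 there) identifies NCE and NCO by rank constraints. A companion result (Theorem 3 there) uses the Generalized Independent Noise (GIN) condition.

Their proofs, the only ones we know, pass from a constraint to a trek-separating set, determine that set, and convert it back to d-separation. The first step uses the theorem of Sullivant et al. (2010), which is proved by expanding determinants over non-intersecting path systems and applying Menger's theorem. The non-Gaussian case uses the graphical criterion of Xie et al. (2023). We go directly from the constraint to d-separation. Our contributions are as follows.

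1. We prove the rank theorem by computing one minor in one explicit model. The whole proof is in Appendices A.1 and A.2, and it quotes only the basic properties of d-separation in Section 2.1.
2. We prove the GIN theorem from the same construction and the Darmois–Skitovich theorem.
3. We recover the effect estimator, and show by a counterexample that the correctness claim for the Proxy-Rank algorithm needs a back-door condition. Neither identifiability theorem needs it.

Several ingredients come from earlier work. Huang et al. (2022) derive rank criteria for separation by latent variables from trek separation, and Mazaheri et al. (2023) give a rank test for a discrete confounder. Step 1 of Appendix A.1 is the classical completeness of d-separation for linear models (Geiger & Pearl, 1990; Spirtes et al., 1998). We reprove it by cutting a walk at its colliders, a decomposition also used by Zhao (2024). The reduction of an independence constraint to a rank constraint on ancestors is due to Dai et al. (2022).

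## 2. Preliminaries

### 2.1. Notations

Let $\mathcal G$ be a directed acyclic graph on treatments $\mathbf X$, an outcome $Y$, and unmeasured confounders $\mathbf U=\{U_1,\dots,U_q\}$. Each $U_i$ is a parent of every observed variable, and $Y$ has no children. Let $\mathcal H$ be the subgraph induced on $\mathbf V=\mathbf X\cup\{Y\}$. We write $\mathrm{an}(\mathbf Z)$ for the ancestors of $\mathbf Z$ in $\mathcal H$, including $\mathbf Z$ itself. Juxtaposition denotes union, and $\Sigma_{\mathbf R,\mathbf S}$ is a cross-covariance matrix. Paths and walks may have length zero, and $v\rightsquigarrow w$ is a directed path.

We use the walk form of d-separation (Shachter, 1998; Zhao, 2024, Proposition 6). A walk is **open** given a set if every occurrence of a collider is in the set and every other occurrence of a vertex is outside it. We write $\mathbf R\perp\mathbf S\mid\mathbf{KU}$ if no walk from $\mathbf R$ to $\mathbf S$ is open given $\mathbf{KU}$. Between observed variables, such an open walk stays in $\mathcal H$, because its first latent vertex would be a non-collider.

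Separation of sets is checked pair by pair. It has two further standard properties (Pearl, 1988, 2009).

- **Markov property.** Separation implies the corresponding conditional independence.
- **Chain rule.** For disjoint sets, $\mathbf R\perp\mathbf{ST}\mid\mathbf W$ holds if and only if both $\mathbf R\perp\mathbf T\mid\mathbf W$ and $\mathbf R\perp\mathbf S\mid\mathbf{TW}$ hold.

### 2.2. Proximal Causal Learning

Fix a treatment $X_k$. Throughout, $\mathbf A$ and $\mathbf B$ are disjoint subsets of $\mathbf X\setminus\{X_k\}$. As in Xie et al. (2024), the proximal criteria are graphical conditions.

**Definition 1 (NCE and NCO).** The pair $(\mathbf A,\mathbf B)$ is *valid* for $X_k\to Y$, with NCE $\mathbf A$ and NCO $\mathbf B$, if
$$
\text{(P1)}\quad \mathbf A\perp Y\mid X_k\mathbf U,
\qquad\qquad
\text{(P2)}\quad \mathbf B\perp X_k\mathbf A\mid\mathbf U .
$$
A further treatment $Q$ is a *quadruple-disconnected* negative control if $Q\perp X_kY\mathbf{AB}\mid\mathbf U$.

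Both properties persist when $\mathbf A$ and $\mathbf B$ are replaced by subsets.

### 2.3. Model Definition

In a *linear model* on a graph, each variable $v$ is a linear combination of its parents plus a noise $\varepsilon_v$. The noises are mutually independent, with mean zero and finite positive variances. The data follow a linear model on $\mathcal G$, so that
$$
\mathbf V=\mathbf M\mathbf V+\mathbf C\mathbf U+\varepsilon_{\mathbf V}. \tag{1}
$$
The number $q$ is known, and $\mathcal H$ is not.

**Definition 2 (Rank-faithfulness).** The distribution of the variables of $\mathcal G$ is *rank-faithful* if each bound $\mathrm{rk}(\Sigma_{\mathbf R,\mathbf S})\le d$ that it satisfies holds in all linear models on $\mathcal G$.

Model (1) and rank-faithfulness are the standing hypotheses of Xie et al. (2024), and we assume them in every statement. To refute a rank bound for the data, it therefore suffices to exhibit *one* linear model on $\mathcal G$ that violates it. This model may give some edges weight zero, since a nonzero minor stays nonzero under small perturbations.

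**Goal.** We seek rules that depend only on $q$ and the observed distribution. Such rules *identify* NCE and NCO if they accept at least one pair and every accepted pair is valid.

## 3. Proxy Variables Estimator with Multiple Unmeasured Confounders

We first recall how a valid pair is used. All proofs are collected in Appendix A. Consider the condition

> **(BD)** Every directed path from $\mathrm{an}(X_k)$ to $Y$ contains $X_k$.

This is the back-door criterion for $\mathbf U$: no other treatment confounds $X_k$ and $Y$. Xie et al. (2024) use it in proving the following formula (their Proposition 2), but model (1) does not imply it. We assume it only where stated.

**Proposition 1 (Estimator).** *Suppose that (BD) holds and that $(\mathbf A,\mathbf B)$ is valid with $|\mathbf A|=|\mathbf B|=q$. Then the total effect of $X_k$ on $Y$ is*
$$
\beta=\frac{\det\Sigma_{X_k\mathbf A,\,Y\mathbf B}}{\det\Sigma_{X_k\mathbf A,\,X_k\mathbf B}}. \tag{2}
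$$

## 4. Identifiability with Second-Order Statistics

In this section, we give a rank test for d-separation and obtain the main theorem by substituting into it.

### 4.1. Identification of Proxy Variables

***A Motivating Example.*** Let $q=1$, and let $r,r_1,s,s_1$ be distinct observed variables. Take any linear model on $\mathcal H$, with covariance $\Gamma$. Add a confounder of variance $t$ to $r_1$ and $s_1$ alone. This is possible on $\mathcal G$, because the direct edges from the confounder can cancel its effect on all other variables. Then
$$
\det\Sigma_{rr_1,\,ss_1}
=\det\begin{pmatrix}\Gamma_{r,s}&\Gamma_{r,s_1}\\ \Gamma_{r_1,s}&\Gamma_{r_1,s_1}+t\end{pmatrix}
=t\,\Gamma_{r,s}+\text{constant}.
$$
If this tetrad vanishes in all models, then $r$ and $s$ are uncorrelated in all models on $\mathcal H$. With $q$ confounders we use $q$ spare pairs $(r_i,s_i)$, and obtain the following test.

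**Proposition 2 (Rank Test).** *Let $\mathbf K,\mathbf R,\mathbf S\subseteq\mathbf V$ be disjoint, with $|\mathbf R|,|\mathbf S|>q$. Then*
$$
\mathrm{rk}(\Sigma_{\mathbf{KR},\mathbf{KS}})\le|\mathbf K|+q
\quad\Longleftrightarrow\quad
\mathbf R\perp\mathbf S\mid\mathbf{KU}.
$$

The following assumptions and the rules $\mathcal R1$–$\mathcal R3$ are those of Xie et al. (2024), with their numbering.

**Assumption 1.** Some valid pair has $|\mathbf A|=|\mathbf B|=q$.

**Assumption 2.** Some valid pair with $|\mathbf A|=|\mathbf B|=q$ has a quadruple-disconnected negative control.

**Assumption 3.** Some valid pair has $|\mathbf A|=|\mathbf B|=q+1$.

**Lemma 1.** *The following rule accepts only valid pairs. It accepts every valid pair of the stated size that has a quadruple-disconnected negative control.*

> $\mathcal R1$. For $|\mathbf A|=|\mathbf B|=q$, accept if some $Q\in\mathbf X\setminus X_k\mathbf{AB}$ satisfies $\mathrm{rk}(\Sigma_{X_kQ\mathbf A,\,X_kY\mathbf B})\le q+1$ and $\mathrm{rk}(\Sigma_{X_k\mathbf A,\,Q\mathbf B})\le q$.

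**Lemma 2.** *The following rule accepts exactly the valid pairs of the stated size.*

> $\mathcal R2$. For $|\mathbf A|=|\mathbf B|=q+1$, accept if $\mathrm{rk}(\Sigma_{X_k\mathbf A,\,X_kY\mathbf B})\le q+1$ and $\mathrm{rk}(\Sigma_{X_k\mathbf A,\,\mathbf B})\le q$.

**Theorem 1 (Identifiability with Rank Constraints; Xie et al., 2024, Theorem 1).** *Under Assumption 2 or Assumption 3, the rules $\mathcal R1$ and $\mathcal R2$ identify NCE and NCO for $X_k\to Y$.*

The proof uses rank-faithfulness only for covariances of observed variables.

### 4.2. Algorithm

The Proxy-Rank algorithm of Xie et al. (2024) searches for a pair accepted by $\mathcal R1$ or $\mathcal R2$. It returns (2) if it finds one, and NA otherwise. A pair from $\mathcal R2$ must first be reduced to $q$ variables on each side, since otherwise both determinants in (2) vanish.

**Corollary 1 (Correctness).** *With this reduction and population covariances, any number that Proxy-Rank returns for a treatment satisfying (BD) is its total effect.*

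Theorem 2 of Xie et al. (2024) is stated without (BD), but the condition cannot be dropped.

**Example 1 (Counterexample).** Let $q=1$ and $\mathbf X=\{X_1,\dots,X_5\}$. Let the only edges of $\mathcal H$ be $X_1\to X_2$, $X_1\to Y$ and $X_2\to Y$, with weights $a,b,\beta$. Choose generic parameters, so that rank-faithfulness holds. For $X_2\to Y$, the valid pairs are those drawn from $\{X_3,X_4,X_5\}$, and Assumption 2 holds. Yet Proxy-Rank returns
$$
\beta'=\beta+\frac{ab\,\sigma_1^2}{a^2\sigma_1^2+\sigma_2^2}\ne\beta,
\qquad \sigma_i^2=\mathrm{Var}(\varepsilon_{X_i}).
$$

## 5. Identifiability with Higher-Order Statistics

With non-Gaussian noise, the weaker Assumption 1 is enough. We again start from a single test.

### 5.1. Identification of Proxy Variables

**Assumption 4.** No noise $\varepsilon_v$ is Gaussian.

**Definition 3 (GIN; Xie et al., 2020).** We write $\mathrm{GIN}(\mathbf Z,\mathbf W)$ if $\omega^\top\mathbf W$ is independent of $\mathbf Z$ for some $\omega\neq0$.

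Any such $\omega$ solves $\omega^\top\Sigma_{\mathbf W,\mathbf Z}=0$. In both tests of $\mathcal R3$ below, this equation determines $\omega$ up to scale (Appendix A.5). For that rule, requiring independence for some solution or for every solution is therefore the same.

**Proposition 3 (GIN Test).** *Let $\mathbf K\subseteq\mathbf Z\subseteq\mathbf V$ with $\mathbf Z\ne\emptyset$, and let $\mathbf R\subseteq\mathbf V\setminus\mathbf K$ have $q+1$ elements. Under Assumption 4, the following are equivalent:*

- *(i) $\mathrm{GIN}(\mathbf Z,\mathbf{KR})$;*
- *(ii) $\mathbf R\perp(\mathrm{an}(\mathbf Z)\setminus\mathbf K)\mid\mathbf{KU}$;*
- *(iii) every directed path from $\mathrm{an}(\mathbf Z)$ to $\mathbf R$ meets $\mathbf K$.*

**Lemma 3.** *Under Assumption 4, the following rule accepts a pair of the stated size if and only if the pair is valid and (BD) holds.*

> $\mathcal R3$. For $|\mathbf A|=|\mathbf B|=q$, accept if $\mathrm{GIN}(X_k\mathbf A,\,X_kY\mathbf B)$ and $\mathrm{GIN}(\mathbf B,\,X_k\mathbf A)$.

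In particular, $\mathcal R3$ accepts nothing in Example 1, although Assumption 1 holds. To obtain identifiability without (BD), we add one rule.

**Lemma 4.** *Under Assumption 4, the following rule accepts only valid pairs. If (BD) fails, it accepts every valid pair of the stated size.*

> $\mathcal R4$. For $|\mathbf A|=|\mathbf B|=q$, accept if $\mathrm{GIN}(\mathbf B,\,X_k\mathbf A)$ and some set $\mathbf K$ with $X_k\in\mathbf K\subseteq\mathbf X\setminus\mathbf{AB}$ satisfies $\mathrm{GIN}(\mathbf{KA},\,\mathbf KY\mathbf B)$ and $\mathrm{GIN}(\mathbf K,\,X_ka\mathbf B)$ for all $a\in\mathbf A$.

**Theorem 2 (Identifiability with GIN Constraints; Xie et al., 2024, Theorem 3).** *Under Assumptions 1 and 4, the rules $\mathcal R3$ and $\mathcal R4$ identify NCE and NCO for $X_k\to Y$. If (BD) holds, $\mathcal R3$ alone does so.*

### 5.2. Algorithm

The Proxy-GIN algorithm of Xie et al. (2024) returns (2) for a pair accepted by $\mathcal R3$, and NA if there is none. By Lemma 3, it tests (BD) along with validity.

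**Corollary 2 (Correctness).** *Under Assumption 4, any number that Proxy-GIN returns from the population distribution is the total effect. It returns a number exactly when Assumption 1 and (BD) hold.*

## 6. Conclusion

When the confounders are parents of all observed variables, their total effects are free parameters. This reduces the rank constraints used in proxy selection to ordinary partial covariances, and it handles the GIN constraints in the same way. Both identifiability theorems follow without trek separation.

## A. Proofs

### A.1. Proof of Proposition 2

($\Leftarrow$) Put $\mathbf T=\mathbf{KU}$. The Markov property, applied to the Gaussian model with the same weights and noise variances, gives
$$
\Sigma_{\mathbf{KR},\mathbf{KS}}=\Sigma_{\mathbf{KR},\mathbf T}\,\Sigma_{\mathbf T,\mathbf T}^{-1}\,\Sigma_{\mathbf T,\mathbf{KS}}.
$$
This matrix has rank at most $|\mathbf T|=|\mathbf K|+q$.

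($\Rightarrow$) Suppose that an open walk joins $r\in\mathbf R$ to $s\in\mathbf S$. We construct a model that violates the rank bound.

**Step 1: a model on $\mathcal H$ whose covariance $\Gamma$ has $\det\Gamma_{\mathbf Kr,\mathbf Ks}\ne0$.** Give weight $0$ to the edges whose tail is in $\mathbf K$, weight $1$ to the other edges of $\mathcal H$, and variance $1$ to the noises. The resulting covariance $N$ has nonnegative entries.

The open walk uses only edges of weight $1$. Cut it at its colliders $k_1,\dots,k_m\in\mathbf K$. The two ends of each piece share the noise of its source, so
$$
N_{r,k_1}N_{k_1,k_2}\cdots N_{k_m,s}>0,
$$
which for $m=0$ means $N_{r,s}>0$. Now add $\tau$ to the noise variances in $\mathbf K$. This changes only the block $N_{\mathbf K,\mathbf K}$, by $\tau I$. For large $\tau$, the partial covariance of $r$ and $s$ given $\mathbf K$ is
$$
N_{r,s}-N_{r,\mathbf K}(N_{\mathbf K,\mathbf K}+\tau I)^{-1}N_{\mathbf K,s}
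=N_{r,s}+\sum_{j\ge1}(-1/\tau)^{j}\,N_{r,\mathbf K}N_{\mathbf K,\mathbf K}^{\,j-1}N_{\mathbf K,s}.
$$
The coefficient of $(-1/\tau)^m$ is positive, so this is nonzero for some $\tau$. Let $\Gamma$ be the covariance for that $\tau$. The partial covariance equals $\det\Gamma_{\mathbf Kr,\mathbf Ks}/\det\Gamma_{\mathbf K,\mathbf K}$, which completes the step.

**Step 2: adding the confounders.** Write this model as $\mathbf V^0=\mathbf M\mathbf V^0+\varepsilon$. Take the $U_i$ independent of each other and of $\varepsilon$, with variance $t$. For any matrix $\mathbf L$, the vector
$$
\mathbf V=\mathbf V^0+\mathbf L\mathbf U \tag{3}
$$
satisfies (1) with $\mathbf C=(I-\mathbf M)\mathbf L$. It is a linear model on $\mathcal G$, because $\mathcal G$ contains every edge from $\mathbf U$ to $\mathbf V$.

Choose distinct $r_1,\dots,r_q\in\mathbf R\setminus\{r\}$ and distinct $s_1,\dots,s_q\in\mathbf S\setminus\{s\}$. Let $\mathbf L$ add $U_i$ to $r_i$ and $s_i$ only. In the rows $(\mathbf K,r,r_1,\dots,r_q)$ and columns $(\mathbf K,s,s_1,\dots,s_q)$, this adds $t$ to the $q$ entries $(r_i,s_i)$ and changes nothing else. The corresponding minor is therefore
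$$
t^q\det\Gamma_{\mathbf Kr,\mathbf Ks}+(\text{terms of lower degree in }t).
$$
It has order $|\mathbf K|+q+1$ and is nonzero for large $t$. By rank-faithfulness, the rank bound fails for the data. ∎

### A.2. Proofs of Lemmas 1 and 2 and Theorem 1

Apply Proposition 2 with $\mathbf K=\{X_k\}$ to the first bound of each rule, and with $\mathbf K=\emptyset$ to the second. The rules become
$$
\begin{aligned}
\mathcal R1:&\qquad Q\mathbf A\perp Y\mathbf B\mid X_k\mathbf U
&&\text{and}\qquad X_k\mathbf A\perp Q\mathbf B\mid\mathbf U;\\
\mathcal R2:&\qquad \mathbf A\perp Y\mathbf B\mid X_k\mathbf U
&&\text{and}\qquad X_k\mathbf A\perp \mathbf B\mid\mathbf U.
\end{aligned}
$$
Each line contains (P1) and (P2), so every accepted pair is valid.

Conversely, (P2) gives $\mathbf A\perp\mathbf B\mid X_k\mathbf U$ by the chain rule. A valid pair therefore satisfies the second line, which proves Lemma 2. A quadruple-disconnected $Q$ satisfies $Q\perp X_k\mathbf A\mid\mathbf U$ and, by the chain rule, $Q\perp Y\mathbf B\mid X_k\mathbf U$. Adding these to the second line gives the first, which proves Lemma 1.

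Thus $\mathcal R1$ accepts a pair under Assumption 2, and $\mathcal R2$ accepts a pair under Assumption 3. This proves Theorem 1. ∎

### A.3. Proof of Proposition 3

We use the theorem of Darmois (1953) and Skitovich (1953): *if two linear combinations of finitely many mutually independent variables are independent, then each variable with a nonzero coefficient in both is Gaussian.* Put $\mathbf D=\mathrm{an}(\mathbf Z)$.

**(i) ⇒ (ii).** Each $v\in\mathbf{DU}$ has a directed path to some $z\in\mathbf Z$. If $\mathbf P$ is the set of parents of $v$ in $\mathcal G$, then $\varepsilon_v$ is the residual of $v$ regressed on $\mathbf P$. Hence
$$
\mathrm{Cov}(z,\varepsilon_v)=\det\Sigma_{\mathbf Pz,\mathbf Pv}/\det\Sigma_{\mathbf P,\mathbf P}.
$$
This is positive when all weights are $1$, so it is nonzero for the data by rank-faithfulness. Thus $\varepsilon_v$ occurs in $z$.

By the Darmois–Skitovich theorem, the combination of $\mathbf{KR}$ given by (i) contains no noise of $\mathbf{DU}$. It is therefore uncorrelated with $\mathbf{DU}$, and
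$$
\mathrm{rk}(\Sigma_{\mathbf{KR},\mathbf{DU}})\le|\mathbf K|+q. \tag{4}
$$

Suppose that an open walk joins $r\in\mathbf R$ to $s\in\mathbf D\setminus\mathbf K$. Take $\Gamma$ from Step 1 of Appendix A.1, which also applies when $r=s$. Write $\mathbf R=\{r,r_1,\dots,r_q\}$, and in (3) add $U_i$ to $r_i$ only. The rows $(\mathbf K,r,r_1,\dots,r_q)$ and columns $(\mathbf K,s,\mathbf U)$ of the covariance then form the nonsingular matrix
$$
\begin{pmatrix}\Gamma_{\mathbf Kr,\mathbf Ks}&0\\ *&tI\end{pmatrix}.
$$
By rank-faithfulness, this contradicts (4).

**(ii) ⇒ (iii).** A directed path from $\mathbf D$ to $\mathbf R$ that avoids $\mathbf K$ is an open walk.

**(iii) ⇒ (i).** Substitute the structural equations repeatedly into $\mathbf R$, stopping at $\mathbf K$ and $\mathbf U$. This gives
$$
\mathbf R=\Pi\,\mathbf K+\Lambda\,\mathbf U+\mathbf e, \tag{5}
$$
where $\mathbf e$ involves only the noises of observed vertices that reach $\mathbf R$ by a directed path avoiding $\mathbf K$. None of these vertices is in $\mathbf D$, so $\mathbf e$ is independent of $\mathbf Z$. Since $\Lambda$ is $(q+1)\times q$, some $w\ne0$ has $w^\top\Lambda=0$. Then $w^\top(\mathbf R-\Pi\mathbf K)=w^\top\mathbf e$ is independent of $\mathbf Z$. This implication does not use Assumption 4. ∎

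### A.4. Proofs of Lemmas 3 and 4 and Theorem 2

Below, (ii) and (iii) refer to Proposition 3. By (iii), $\mathrm{GIN}(\mathbf B,X_k\mathbf A)$ says that $\mathrm{an}(\mathbf B)$ and $\mathrm{an}(X_k\mathbf A)$ are disjoint. This is exactly (P2). We also use one graphical fact.

> **(F)** For a valid pair, no directed path leads from $\mathrm{an}(X_k\mathbf A)$ to $\mathbf B$, or from $\mathrm{an}(\mathbf A)\setminus\mathrm{an}(X_k)$ to $Y$.

The first part is (P2). For the second, let $d\notin\mathrm{an}(X_k)$. Paths $d\rightsquigarrow a\in\mathbf A$ and $d\rightsquigarrow Y$ would both avoid $X_k$, and together they would form an open walk contradicting (P1).

*Lemma 3.* If $\mathcal R3$ accepts, its second test gives (P2). Its first test gives (P1) by (ii), and (BD) by (iii). Conversely, a valid pair passes the second test, and (F) with (BD) gives (iii) for the first. ∎

*Lemma 4.* If $\mathcal R4$ accepts, then (P2) holds. By (ii), the other tests give $\mathbf A\perp Y\mid\mathbf{KU}$ and $\mathbf A\perp(\mathbf K\setminus\{X_k\})\mid X_k\mathbf U$. The chain rule yields (P1).

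Conversely, suppose that the pair is valid and (BD) fails. Take $\mathbf K=\mathrm{an}(X_k)$. Some $c\in\mathbf K$ has a path $c\rightsquigarrow Y$ avoiding $X_k$. No $d\in\mathbf K$ has a path $d\rightsquigarrow a\in\mathbf A$ avoiding $X_k$, since otherwise the walk
$$
a\leftarrow\cdots\leftarrow d\to\cdots\to X_k\leftarrow\cdots\leftarrow c\to\cdots\to Y
$$
would contradict (P1). Together with (F), this shows that $\mathbf K$ is disjoint from $\mathbf{AB}$ and gives (iii) for each $\mathrm{GIN}(\mathbf K,X_ka\mathbf B)$. Finally, (F) gives (iii) for $\mathrm{GIN}(\mathbf{KA},\mathbf KY\mathbf B)$. ∎

*Theorem 2.* Both rules accept only valid pairs. The pair in Assumption 1 is accepted by $\mathcal R3$ if (BD) holds, and by $\mathcal R4$ otherwise. ∎

### A.5. Proofs of Proposition 1, the Corollaries, and Example 1

Let $\mathbf K,\mathbf A,\mathbf B\subseteq\mathbf V$ be disjoint, with $|\mathbf A|=|\mathbf B|=q$. In (3), take $\Gamma=I$ and $t=1$, and add $U_i$ to the $i$th elements of $\mathbf A$ and $\mathbf B$ only. In this model $\Sigma_{\mathbf{KA},\mathbf{KB}}=I$, so by rank-faithfulness the matrix is nonsingular for the data. Taking $\mathbf K=\{X_k\}$ and $\mathbf K=\emptyset$ shows that the denominator of (2) is nonzero, and that each vector $\omega$ in $\mathcal R3$ is unique up to scale.

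*Proposition 1.* By (F) and (BD), condition (iii) holds for $\mathbf Z=X_k\mathbf A$, $\mathbf K=\{X_k\}$ and $\mathbf R=Y\mathbf B$. In (5), the coefficient of $X_k$ is $\beta$ for $Y$ and $0$ for $\mathbf B$. A nontrivial combination of $Y-\beta X_k$ and $\mathbf B$ is therefore uncorrelated with $X_k\mathbf A$, so their cross-covariance matrix is singular. By linearity of the determinant in its first column,
$$
\det\Sigma_{X_k\mathbf A,\,Y\mathbf B}-\beta\det\Sigma_{X_k\mathbf A,\,X_k\mathbf B}=0. \tag{6}
$$
This is (2). ∎

*Corollaries 1 and 2.* Combine Proposition 1 with Lemmas 1 and 2 for the first, and with Lemma 3 for the second. ∎

*Example 1.* Up to multiples of $U_1$, we have $X_2=a\varepsilon_{X_1}+\varepsilon_{X_2}$ and $Y=\beta X_2+b\varepsilon_{X_1}+\varepsilon_Y$. Hence $Y-\beta'X_2$ is uncorrelated with $a\varepsilon_{X_1}+\varepsilon_{X_2}$. For any accepted pair, subtracting a multiple of the NCO removes $U_1$ from $Y-\beta'X_2$. The result is uncorrelated with $X_2$ and with the NCE. Thus (6) holds with $\beta'$ in place of $\beta$, and (2) returns $\beta'$. ∎
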